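\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{One half is the sharp constant in the Douc--Moulines consistency theorem for misspecified hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Douc and Moulines proved consistency of the maximum likelihood estimator of a hidden Markov model fitted to stationary ergodic data. Besides local Doeblin, moment and continuity conditions, they require a certain set $\K$ of observation blocks to have probability greater than $2/3$. We show that, with the other assumptions unchanged, the optimal constant is $1/2$. In fact their conclusions hold whenever two consecutive blocks fall in $\K$ with positive probability. If $\K$ is a finite union of rectangles, this criterion is exact: for every stationary ergodic law that violates it, we construct a model satisfying the other assumptions, and an initial distribution, for which the normalized log-likelihood has no limit, the filter does not forget and the estimator oscillates. The first and last of these failures can occur even when the data form a mixing two-state Markov chain and the hidden chain is geometrically ergodic and starts from a point mass or from its stationary law.
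\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) fitted to a time series is usually an approximation, and one wants to know what the maximum likelihood estimator (MLE) does when the data come from outside the model. For general state spaces the basic result is due to Douc and Moulines \cite{DM}. For stationary ergodic observations, they give conditions under which the normalized log-likelihood converges to a function $\ell$ and the MLE approaches the maximizers of $\ell$.

One of their conditions involves a numerical constant. They consider a set $\K$ of blocks of $r$ observations such that seeing a block of $\K$ essentially confines the hidden state, at the start of the block, to a local Doeblin set. They then assume
\begin{equation}\label{eq:23}
\PP[Y_0^{r-1}\in\K]>2/3 .
\end{equation}
The same constant was later used for the long-term stability of particle filters \cite{DMO} and for filter stability in weighted norms \cite{GW}. Since an ergodic process visits any set of positive probability with positive frequency, one might expect that $2/3$ could be replaced by $0$.

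We show that it can be replaced by $1/2$ and by nothing smaller. Behind this value is the \emph{pair condition}
\begin{equation}\label{eq:P}
\PP\bigl[Y_0^{r-1}\in\K,\ Y_r^{2r-1}\in\K\bigr]>0,\tag{P}
\end{equation}
which holds by stationarity when $\PP[Y_0^{r-1}\in\K]>1/2$. Under \eqref{eq:P} and the remaining assumptions of \cite{DM}, we recover the conclusions of that paper. We also obtain continuity of $\ell$ and consistency for every initial distribution.

Our main contribution is the converse. Let $\K$ be a finite union of rectangles, as it always is when $r=1$ or the observation space is finite. For \emph{every} stationary ergodic law that violates \eqref{eq:P}, convergence of the likelihood, forgetting and consistency all fail for some model satisfying the remaining assumptions and some initial distribution. When $\K$ has positive probability and constrains only the first observation of a block, the likelihood and the MLE can be made to oscillate for all point masses and for the stationary law of a geometrically ergodic hidden chain. We also give an explicit model, with an explosive autoregression as hidden chain and $\K$ of probability exactly $1/2$, whose MLE started from any point is $\sin\ln\ln n+o(1)$.

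The reason is that the local Doeblin property concerns transitions with both ends in a given set, whereas a block of $\K$ controls only one end. If such blocks never follow one another, the hidden chain can carry information indefinitely by leaving the set between them.

Section~\ref{sec:problem} describes the setting and earlier work. Section~\ref{sec:main} states the assumptions and results. The counterexamples are constructed in Section~\ref{sec:examples}, and the sufficiency of \eqref{eq:P} is proved in Section~\ref{sec:proof}.

\subsection*{Notation}
We write $y_s^t=(y_s,\dots,y_t)$. Kernels act on functions from the left and on measures from the right. The mass of a nonnegative kernel $L$ is $\sup_xL(x,\X)$. For a function $\varphi$ and a measure $\nu$, the kernel $\varphi(x)\nu(\mathrm dx')$ is denoted $\varphi\nu$. For probability measures, $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. As in \cite{DM}, suprema and infima over states and parameters are taken to be measurable functions of the observations.

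\section{Problem statement}\label{sec:problem}

Let $(Y_k)_{k\in\mathbb Z}$ be stationary and ergodic, with values in a standard Borel space $\Y$ having at least two points. A \emph{model} consists of a compact metric space $\Theta$, Markov kernels $Q^\theta$ on a measurable space $\X$, and probability densities $g^\theta(x,\cdot)$ with respect to a reference measure on $\Y$, which we regard as part of the model. Put
\[
L^\theta\langle y\rangle(x,\mathrm dx')=g^\theta(x,y)Q^\theta(x,\mathrm dx'),\qquad
L^\theta\langle y_s^t\rangle=L^\theta\langle y_s\rangle\cdots L^\theta\langle y_t\rangle,\qquad
L^\theta_{s,t}=L^\theta\langle Y_s^{t-1}\rangle,
\]
an empty product being the identity. For an initial distribution $\chi$, the likelihood and the prediction filter are
\[
p^\theta_\chi(y_s^t)=\chi L^\theta\langle y_s^t\rangle\one,\qquad
\Phi^\theta_{\chi,s,t}=\frac{\chi L^\theta_{s,t}}{\chi L^\theta_{s,t}\one}.
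\]
We abbreviate $p^\theta_{\delta_x}$ to $p^\theta_x$. By an MLE we mean any $\hat\theta_{\chi,n}$ that maximizes $\theta\mapsto\ln p^\theta_\chi(Y_0^{n-1})$ up to an error of at most $1$.

For well-specified models, consistency goes back to Baum and Petrie \cite{BP} and Leroux \cite{Leroux} when $\X$ is finite. It was established for general $\X$ in \cite{DMOvH}, by a method that avoids proving convergence of the normalized log-likelihood at false parameter values. Misspecified models with finite $\X$ are treated by Mevel and Finesso \cite{MF} and, nonasymptotically, by Leh\'ericy \cite{Leh}. The maximizers of $\ell$ in well-specified models are studied in \cite{DRS}.

The proof in \cite{DM} rests on a coupling bound for the filter, which originates with Kleptsyna and Veretennikov \cite{KV} and was developed by Douc, Fort, Moulines and Priouret \cite{DFMP}. The closest precedent for the value $1/2$ is \cite[Theorem~1]{DFMP}. It proves forgetting when $\K$ is visited with frequency above $1/2$, for $r=1$ and a stronger notion of local Doeblin set. We know of no earlier result showing that any positive threshold is needed, there or in \cite{DM}. Remark~\ref{rem:DFMP} shows that the constant of \cite{DFMP} is also optimal.

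Several counterexamples are known outside this class of models. Shields \cite{Shields} showed that the relative entropy rate between ergodic processes need not exist. Countable hidden state spaces are a known source of failures of decoupling inequalities \cite[Section~6.5]{BGPR}. Filters may fail to forget when the observations are degenerate \cite{Kaijser} or the signal does not mix in total variation \cite{vH}. A periodic hidden chain can make the MLE inconsistent \cite[Remark~12]{DMOvH}. Our examples must instead satisfy every assumption of \cite{DM} other than \eqref{eq:23}, for a prescribed data law and a prescribed set $\K$.

For the positive result we compare a submultiplicative upper bound on the likelihood with a supermultiplicative lower bound. Submultiplicativity was used for HMMs in \cite{Leroux,DMOvH}. Our forgetting estimate, Lemma~\ref{lem:forget}, is the argument of \cite{KV,DFMP,DM} applied to pairs of blocks.

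\section{Assumptions and main results}\label{sec:main}

Fix an integer $r\ge1$ and a measurable set $\K\subset\Y^r$.

\begin{defi}[\cite{DM}]\label{def:LD}
A measurable set $\C\subset\X$ is an \emph{$r$-local Doeblin set} if there are positive numbers $\epsilon^\pm(z)$, positive functions $\varphi^\theta_z$ and probability measures $\lambda^\theta_z$ carried by $\C$ such that
\[
\epsilon^-(z)\varphi^\theta_z(x)\lambda^\theta_z(A)\le L^\theta\langle z\rangle(x,A\cap\C)\le\epsilon^+(z)\varphi^\theta_z(x)\lambda^\theta_z(A)
\]
for all $\theta\in\Theta$, $z\in\Y^r$, $x\in\C$ and measurable $A$.
\end{defi}

We call a model \emph{admissible} if it satisfies the following assumptions.
\begin{enumerate}
\item[(H1)] (a) For every $\eta>0$ there is an $r$-local Doeblin set $\C$ with $\inf_{z\in\K}\epsilon^-(z)/\epsilon^+(z)>0$ and
\[
\sup_{x\notin\C}p^\theta_x(z)\le\eta\sup_{x\in\X}p^\theta_x(z)<\infty\qquad(\theta\in\Theta,\ z\in\K).
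\]
(b) There is a nonempty measurable set $\D$ with $\EE[\ln^-\inf_\theta\inf_{x\in\D}L^\theta_{0,r}(x,\D)]<\infty$.
\item[(H2)] Each $g^\theta$ is positive, and $\EE[\ln^+\sup_\theta\sup_xg^\theta(x,Y_0)]<\infty$.
\item[(H3)] There is $n_0$ such that, for each $x$ and $n\ge n_0$, the map $\theta\mapsto p^\theta_x(Y_0^n)$ is a.s.\ continuous.
\end{enumerate}
These are assumptions (A1)--(A3) of \cite{DM} with \eqref{eq:23} deleted. Let $\mathcal M$ be the set of probability measures $\chi$ such that $\EE[\ln^-\inf_\theta\chi L^\theta_{0,r}(\D)]<\infty$. In \cite{DM} the initial distribution must satisfy this condition for each of $L^\theta_{0,1},\dots,L^\theta_{0,r}$. In all our examples, every probability measure does so.

\begin{theorem}\label{thm:pos}
Consider an admissible model and assume \eqref{eq:P}. There are a continuous function $\ell:\Theta\to\mathbb R$ and a constant $c>0$ with the following properties.
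\begin{enumerate}
\item[(i)] Almost surely, $n^{-1}\ln p^\theta_\chi(Y_0^{n-1})\to\ell(\theta)$ for all $\theta$ and all $\chi$. For each $\chi\in\mathcal M$, the convergence is a.s.\ uniform in $\theta$.
\item[(ii)] For every $\chi$, the distance from $\hat\theta_{\chi,n}$ to $\Theta^\star=\arg\max\ell$ tends to $0$ a.s.
\item[(iii)] Almost surely, $\limsup_n n^{-1}\ln\|\Phi^\theta_{\chi,0,n}-\Phi^\theta_{\chi',0,n}\|\le-c$ for all $\theta,\chi,\chi'$.
\item[(iv)] For each $\theta$ there is a measurable function $\pi^\theta$ such that, for each $\chi\in\mathcal M$,
\[
\lim_{m\to\infty}p^\theta_\chi(Y_{-m}^0)/p^\theta_\chi(Y_{-m}^{-1})=\pi^\theta(Y_{-\infty}^0)\quad\text{a.s.}
\]
The variable $\ln\pi^\theta(Y_{-\infty}^0)$ is integrable, with mean $\ell(\theta)$.
\end{enumerate}
\end{theorem}

This contains Theorem~2 of \cite{DM}, where $\ell$ is shown to be upper semicontinuous. Applied to one-point parameter sets, for which (H3) is empty, it also contains Proposition~1 of \cite{DM}.

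For the converse, two parameter values are enough, so regularity in $\theta$ plays no role. Call a model \emph{regular} if $\Theta=\{0,1\}$, the space $\X$ is countable, and $Q^0,Q^1$ are geometrically ergodic with all entries positive.

\begin{theorem}\label{thm:neg}
Let $\K$ be a finite union of measurable rectangles of $\Y^r$, and suppose that \eqref{eq:P} fails. There are a regular admissible model, a state $o$ and an initial distribution $\chi_*$ such that, almost surely:
\begin{enumerate}
\item[(i)] $n^{-1}\ln p^1_{\chi_*}(Y_0^{n-1})$ has no limit;
\item[(ii)] $\hat\theta_{\chi_*,n}$ takes both values infinitely often, and indeed
\[
\liminf_n\frac1n\ln\frac{p^1_{\chi_*}(Y_0^{n-1})}{p^0_{\chi_*}(Y_0^{n-1})}<0<\limsup_n\frac1n\ln\frac{p^1_{\chi_*}(Y_0^{n-1})}{p^0_{\chi_*}(Y_0^{n-1})},
\]
whereas $\hat\theta_{\chi,n}=0$ eventually for every finitely supported $\chi$;
\item[(iii)] $\limsup_n\|\Phi^1_{\chi_*,0,n}-\Phi^1_{\delta_o,0,n}\|=1$.
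\end{enumerate}
\end{theorem}

The two theorems immediately give the following characterization.

\begin{cor}
Let $\K$ be a finite union of measurable rectangles. Condition \eqref{eq:P} is equivalent to each of the following statements, required to hold a.s.\ for every admissible model, every $\theta$ and all $\chi,\chi'\in\mathcal M$:
\begin{enumerate}
\item[(a)] $n^{-1}\ln p^\theta_\chi(Y_0^{n-1})$ converges;
\item[(b)] $\|\Phi^\theta_{\chi,0,n}-\Phi^\theta_{\chi',0,n}\|\to0$;
\item[(c)] each limit point $\theta'$ of $\hat\theta_{\chi,n}$ satisfies $n^{-1}\ln\bigl(p^{\theta'}_\chi(Y_0^{n-1})/\sup_\vartheta p^\vartheta_\chi(Y_0^{n-1})\bigr)\to0$.
\end{enumerate}
\end{cor}

Theorem~\ref{thm:neg} uses a specially chosen initial distribution. The next result, which covers every $\K$ of positive probability when $r=1$, applies to the usual ones.

\begin{theorem}\label{thm:dirac}
Let $\K=\K_1\times\Y^{r-1}$ with $\PP[Y_0\in\K_1]>0$, and suppose that \eqref{eq:P} fails. There are a regular admissible model and a constant $\ell_0$ such that, whenever $\chi$ is finitely supported or is the stationary law of $Q^0$ or $Q^1$, almost surely
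\[
\liminf_n\frac1n\ln p^1_\chi(Y_0^{n-1})<\ell_0=\lim_n\frac1n\ln p^0_\chi(Y_0^{n-1})<\limsup_n\frac1n\ln p^1_\chi(Y_0^{n-1}).
\]
In particular, $\hat\theta_{\chi,n}$ takes both values infinitely often.
\end{theorem}

\begin{rem}[The constant $1/2$ is sharp for every $r$]
Take $\Y=\{0,1\}$ and $\K_1=\{1\}$. The periodic sequence $\cdots1^r0^r1^r0^r\cdots$ with uniform phase violates \eqref{eq:P} and gives $\K$ probability $1/2$. For $0<\rho<1/2$, consider the stationary Markov chain that moves from $1$ to $0$ with probability one, and from $0$ to $1$ with probability $\rho/(1-\rho)$. Interleaving $r$ independent copies gives a mixing process that violates \eqref{eq:P} and gives $\K$ probability $\rho$. Theorems~\ref{thm:neg} and~\ref{thm:dirac} apply to all these processes.
\end{rem}

\begin{rem}
If the observations are independent, or if $Y_0^{2r-1}$ has a positive density with respect to a product measure $\mu^{\otimes 2r}$, then \eqref{eq:P} reduces to $\PP[Y_0^{r-1}\in\K]>0$. By (H2), the second case includes all well-specified models. The threshold is therefore $0$ under correct specification and $1/2$ under misspecification.
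\end{rem}

Our last example is explicit. Let $\X=\mathbb R$, $\Y=\{0,1\}$ and $\Theta=[-1,1]$. With $(\zeta_k)$ i.i.d.\ of density $e^{-|x|}/2$, let
\begin{equation}\label{eq:AR}
X_{k+1}=-2X_k+\zeta_k,\qquad g^\theta(x,1)=1-g^\theta(x,0)=h(x)\,e^{-(\theta-\psi(x))^2},
\end{equation}
where $h(x)=1/(1+e^{x+b})$ and $\psi(x)=\sin\ln\ln\ln(16+x^2)$.

\begin{theorem}\label{thm:AR}
The model \eqref{eq:AR} is admissible for $r=1$, $\K=\{1\}$ and any data law. Let $b$ be large enough, and let $(Y_k)$ be the alternating sequence with uniform phase. If $\int|x|^s\chi(\mathrm dx)<\infty$ for some $s>0$, then
\[
\sup_{\theta\in\Theta}\Bigl|\frac1n\ln p^\theta_\chi(Y_0^{n-1})+\frac12(\theta-\sin\ln\ln n)^2\Bigr|\to0 .
\]
Hence $\hat\theta_{\chi,n}=\sin\ln\ln n+o(1)$, and every point of $\Theta$ is a limit point of the MLE.
\end{theorem}

Every other stationary ergodic binary law with $\PP[Y_0=1]\ge1/2$ satisfies \eqref{eq:P}, so the MLE of the same model is consistent for it.

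\section{Counterexamples}\label{sec:examples}

\subsection{An autoregression with binary observations}

We prove Theorem~\ref{thm:AR}.

\emph{Admissibility.} Let $\C=(-\infty,R]$ with $R>0$. For $x,x'\in\C$ we have $x'+2x\le3R$, so
\[
e^{-6R}e^{2x}e^{x'}\le e^{-|x'+2x|}\le e^{2x}e^{x'} .
\]
Thus the half-line $\C$ is a local Doeblin set, with $\varphi^\theta_y(x)=g^\theta(x,y)e^{2x}$, with $\lambda(\mathrm dx')\propto e^{x'}\one_\C(x')\,\mathrm dx'$, and with constant $\epsilon^\pm$. Off $\C$ we have $g^\theta(x,1)\le e^{-R-b}$, while $\sup_xg^\theta(x,1)\ge e^{-4}$. This gives (H1)(a). The bounds $e^{-4}h\le g^\theta(\cdot,1)\le h$ give (H2), (H1)(b) with $\D=[0,1]$, and $\chi\in\mathcal M$ for all $\chi$. Dominated convergence gives (H3).

\emph{Two preliminary estimates.} Let $V(x)=(1+|x|)^{-3}$. Two steps of the chain take $x$ to $4x+\xi$, where $\xi=\zeta_1-2\zeta_0$, and $V(4x+\xi)/V(x)\le(1+|\xi|)^3$. By dominated convergence, $Q^2V(x)/V(x)\to1/64<e^{-4}$ as $|x|\to\infty$. On bounded sets $h\to0$ uniformly as $b\to\infty$. We can therefore fix $b$ so large that
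\begin{equation}\label{eq:ARdrift}
h\,Q^2V\le e^{-4}V\quad\text{on }\mathbb R .
\end{equation}
Put $s_n=\sin\ln\ln n$, and call $x$ \emph{typical} if $n/\ln n\le\ln|x|\le2n\ln n$. Then $\psi(x)=s_n+o(1)$ uniformly over typical $x$.

Fix an alternating sequence $(y_k)$, and let $m=n/2+O(1)$ be the number of ones in $y_0^{n-1}$. The likelihood is the expectation of $W=\prod_{k<n}g^\theta(X_k,y_k)$ for the chain started from $\chi$. We show that it equals $\exp\{-m(\theta-s_n)^2+o(n)\}$. All error terms below are deterministic and uniform in $\theta$.

\emph{Lower bound.} For large $R$, the event
\[
\bigl\{|X_0|\le R,\ (-1)^{y_1}X_1\in[3,4],\ |\zeta_k|\le k\text{ for all }k\ge1\bigr\}
\]
has positive probability. Since $X_k=(-2)^{k-1}\bigl(X_1+\sum_{i=1}^{k-1}(-2)^{-i}\zeta_i\bigr)$, on this event $(-1)^{y_k}X_k\in[2^{k-1},6\cdot2^{k-1}]$ for $k\ge1$. So $h(X_k)\to1$ along the times with $y_k=1$, and $h(X_k)\to0$ along the others. For large $n$, $X_k$ is typical when $3n/\ln n\le k<n$, and all factors of $W$ are bounded below by a positive constant. Hence $W\ge\exp\{-m(\theta-s_n)^2-o(n)\}$ on this event.

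\emph{Upper bound.} Let $E=\{|X_0|\le n^n,\ |\zeta_k|\le n^2\text{ for all }k<n\}$. Its complement has probability $O(n^{-sn}+ne^{-n^2})$, which is negligible on the exponential scale. On $E$, for large $n$, we have $\ln|X_k|\le2n\ln n$ for $k<n$, and $|X_{k+1}|\ge\frac32|X_k|$ whenever $|X_k|>2n^2$.

Let $Z_0,\dots,Z_{m-1}$ be the states at the times with $y_k=1$. Let $J$ be the first index with $|Z_J|>2n^2$, and $J=m$ if there is none. On $E$, $Z_j$ is typical for $j\ge J+2n/\ln n$. So on $E\cap\{J=i\}$,
\[
W\le\exp\{-(m-i)(\theta-s_n)^2+o(n)\}\prod_{j<i}h(Z_j).
\]
For $i\ge1$, the event $\{J=i\}$ implies $V(Z_{i-1})\ge(1+2n^2)^{-3}$. By \eqref{eq:ARdrift}, the expectation of $\one\{J=i\}\prod_{j<i}h(Z_j)$ is therefore at most $(1+2n^2)^3e^{-4(i-1)}$. This bound is trivial for $i=0$. Since $(\theta-s_n)^2\le4$, summing over $i$ completes the proof.\qed

\subsection{Countable state models}\label{sec:words}

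Suppose that $\K$ is a finite union of rectangles. Partition $\Y$ into $d\ge2$ nonempty measurable cells so that $\K$ is a union of products of cells, and take a reference measure giving mass one to each cell. Our densities will be constant on cells. We may thus assume that $\Y=\{0,\dots,d-1\}$.

The hidden state will be a word $w=w_0\cdots w_{|w|-1}$ that the model is about to emit. The empty word is denoted $o$, and by convention its first letter is $0$. Let $\sigma_1$ delete the first letter of a word and let $\sigma_2$ delete the first and last letters. Words that are too short are sent to $o$. A \emph{word model} is specified by:
\begin{itemize}
\item a map $\sigma\in\{\sigma_1,\sigma_2\}$ and a set of words $\X\ni o$ with $\sigma\X\subset\X$, such that no word of $\X$ begins with two consecutive blocks of $\K$;
\item a positive probability $\lambda$ on $\X$, under which $|w|$ has an exponential moment, such that $\lambda(o)\ge1/2$ and $\lambda\circ\sigma^{-1}\le c_0\lambda$ for some constant $c_0$;
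\item a number $\gamma\in(0,1/2]$.
\end{itemize}
With $\varepsilon_m=\gamma^{m^2}$, its kernels are
\[
Q(w,\cdot)=(1-\varepsilon_{|w|})\delta_{\sigma w}+\varepsilon_{|w|}\lambda,\qquad
g(w,y)=\gamma\varepsilon_{|w|}/d\quad(y\ne w_0),
\]
and $g(w,w_0)$ carries the remaining mass. A transition drawn from $\lambda$ is called a \emph{reset}. Since $\varepsilon_0=1$, the chain always resets from $o$.

From $w\ne o$, the probability of emitting $w_0$ and not resetting is at least $1/4$. Also, by moving to $o$ and staying there,
\begin{equation}\label{eq:floor}
p_\chi(y_0^{n-1})\ge c_\chi\,(\gamma/2d)^n
\end{equation}
for every $\chi$, with $c_\chi>0$ and $c_{\delta_o}=1$. For integers $R$, define
\[
\C_R=\{w\in\X:|w|\le R\}\cup\{w\in\X:|w|\ge r,\ w_0^{r-1}\in\K\}.
\]

\begin{lem}\label{lem:words}
In a word model, $Q$ is geometrically ergodic with positive entries. For each $\eta$, (H1)(a) holds with $\C=\C_R$ for all large $R$. Assumption (H2) holds, and so does (H1)(b) with $\D=\{o\}$. Consequently, two word models on the same $\X$ form a regular admissible model.
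\end{lem}

\begin{proof}
Positivity is clear. For small $s>0$, the function $V(w)=e^{s|w|}$ satisfies $\lambda V<\infty$ and $QV\le e^{-s}V+\lambda V$. Its sublevel sets are finite, hence small, so $Q$ is geometrically ergodic by the drift criterion \cite[Theorem~15.0.1]{MT}. Since $\Y$ is finite and all probabilities are positive, (H2) and (H1)(b) hold, as do the integrability conditions on $\chi$ for every $\chi$.

Let $R\ge3r$, $w\notin\C_R$ and $z\in\K$. Then $w_0^{r-1}\ne z$, so emitting $z$ requires a reset or a wrong letter within $r$ steps. Thus $p_w(z)\le(r+1)\varepsilon_{R-2r}$, which tends to $0$ as $R\to\infty$, while $\min_zp_o(z)>0$.

It remains to check Definition~\ref{def:LD}. Splitting according to the first reset,
\[
L\langle z\rangle(w,\cdot)=\alpha(w,z)\,\delta_{\sigma^rw}+\sum_{j=0}^{r-1}\alpha_j(w,z)\,\lambda L\langle z_{j+1}^{r-1}\rangle,
\]
where the coefficients are nonnegative and $\alpha_0>0$. For each letter $y$ we have $(\gamma/2d)\lambda\le\lambda L\langle y\rangle\le(1+c_0)\lambda$. So the sum over $j$ lies between two constant multiples of $\varphi_z(w)\lambda$, where $\varphi_z(w)=\sum_j\alpha_j(w,z)$.

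If $w\in\C_R$ and $|w|>R+2r$, then $w$ begins with a block of $\K$. Hence $\sigma^rw$ does not, and it is longer than $R$. The Dirac term therefore vanishes on $\C_R$. For the finitely many other pairs $(w,z)$, that term is at most a constant multiple of $\varphi_z(w)\lambda$. Definition~\ref{def:LD} thus holds with the measure $\lambda(\cdot\mid\C_R)$ and constant $\epsilon^\pm$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}\label{sec:neg}

Label the letters so that $\rho=\PP[Y_0\ne0]>0$. Put $N_n=\#\{0\le k<n:Y_k\ne0\}$, so that $N_n/n\to\rho$ a.s. Let $\X$ consist of $o$ and all words of positive probability under the data law. This set is closed under $\sigma_1$ and $\sigma_2$, and a.s.\ contains every $Y_0^{n-1}$. Since \eqref{eq:P} fails, none of its words begins with two blocks of $\K$.

Choose $\gamma_0$ and then $\gamma_1$ in $(0,1/2]$ such that
\begin{equation}\label{eq:gammas}
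2\gamma_0^\rho<(8d)^{-2},\qquad2\gamma_1^\rho<\gamma_0/2d .
\end{equation}
Model $\theta$ has $\gamma=\gamma_\theta$ and $\lambda(w)\propto(\gamma_\theta/2d)^{|w|}$. Model $1$ uses $\sigma_1$ and model $0$ uses $\sigma_2$. The normalizing sum of $\lambda$ lies in $[1,2]$, so $\lambda(o)\ge1/2$. A nonempty word has at most $d^2$ preimages, all longer than itself, so $c_0=d^2$ works. Lemma~\ref{lem:words} applies.

In either model let $V(w)=\gamma^{-|w|}$. Then $QV(o)=\lambda V\le2$, and $QV(w)\le\gamma V(w)+2\gamma\le2\gamma V(w)$ for $w\ne o$. Hence $L\langle y\rangle V\le2\gamma^{\one\{y\ne0\}}V$, and
\begin{equation}\label{eq:V}
L_{s,t}V\le2^{t-s}\gamma^{N_t-N_s}V\qquad(0\le s\le t).
\end{equation}
For finitely supported $\chi$, \eqref{eq:floor}--\eqref{eq:V} show that $p^1_\chi/p^0_\chi$ decays exponentially. So $\hat\theta_{\chi,n}=0$ eventually.

Let $n_j=(2j)!$ for $j\ge1$. Let $\chi_*$ choose $j$ with probability proportional to $2^{-n_j}$, and then a uniform word of length $n_j$ in $\X$.

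\emph{The times $n=n_j$.} Starting from the word $Y_0^{n-1}$ and emitting it gives
\begin{equation}\label{eq:hit}
p^1_{\chi_*}(Y_0^{n-1})\ge(8d)^{-n}.
\end{equation}
In model $0$, a word of length at most $n$ is used up in $n/2$ steps. Since $V\circ\sigma\le V$ and $\lambda V\le2$, induction gives $Q^tV\le V\circ\sigma^t+2t$. We bound the first $n/2$ emission probabilities by $1$ and use \eqref{eq:V} for the others:
\[
p^0_{\chi_*}(Y_0^{n-1})\le O(2^{-n_{j+1}})+(1+n)\,2^{n/2}\gamma_0^{N_n-N_{n/2}} .
\]
The exponential rate of the right side is $\frac12\ln(2\gamma_0^\rho)<-\ln(8d)$.

\emph{The times $n=(2j+1)!$.} Here $n_j=o(n)$ and $n=o(n_{j+1})$. By \eqref{eq:V},
\[
p^1_{\chi_*}(Y_0^{n-1})\le O(2^{-n_{j+1}})+\gamma_1^{-n_j}2^n\gamma_1^{N_n}.
\]
The rate of the right side is $\ln(2\gamma_1^\rho)$, which is smaller than both $\ln(\gamma_0/2d)$ and $-\ln(8d)$. Together with \eqref{eq:floor} for model $0$, this proves (i) and (ii).

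\emph{The filter.} Work in model $1$, and let $t=n_j/2$ and $B=\{w:|w|\ge t\}$. A path from $\chi_*$ that lies outside $B$ at time $t$ has either started with length at most $n_{j-1}$, or reset from a word longer than $t$. By \eqref{eq:V} and \eqref{eq:hit},
\[
\Phi^1_{\chi_*,0,t}(B^c)\le(8d)^{2t}\bigl(\gamma_1^{-n_{j-1}}2^t\gamma_1^{N_t}+t\varepsilon_t\bigr).
\]
On the other hand $\one_B\le\gamma_1^tV$, so \eqref{eq:floor} and \eqref{eq:V} give $\Phi^1_{\delta_o,0,t}(B)\le(4d)^t\gamma_1^{N_t}$. Both bounds tend to $0$ by \eqref{eq:gammas}, which proves (iii).\qed

\begin{rem}\label{rem:DFMP}
The failure of forgetting does not rely on the weights $\varphi_z^\theta$ in Definition~\ref{def:LD}. Take $r=1$, $\K=\{1\}$ and alternating binary data, and change the kernel of model $1$ to $Q(w,\cdot)=\frac12\delta_{\sigma_1w}+\frac12\lambda$. This kernel is uniformly ergodic. As in Lemma~\ref{lem:words}, for $w\in\C_R$ the measure $Q(w,\cdot\cap\C_R)$ lies between constant multiples of $\lambda(\cdot\cap\C_R)$, and $g(w,1)\le\varepsilon_R$ off $\C_R$. The hypotheses of \cite[Theorem~1]{DFMP} therefore hold, except that $\K$ has frequency exactly $1/2$.

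Bounds \eqref{eq:V} and \eqref{eq:hit} remain valid, so $p_{\chi_*}/p_o$ grows exponentially along $(n_j)$. Since $Q\ge\lambda/2$, the one-step predictive probabilities are bounded below. If the two filters merged in total variation, we would get $\ln(p_{\chi_*}/p_o)=o(n)$. So they do not merge.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:dirac}}

Code $\K_1$ by $1$ and its complement by $0$, so that $d=2$, and put $\rho=\PP[Y_0=1]$. Almost surely the data never contain two ones at distance $r$. Let $\mathsf W_n$ be the set of binary words of length $n$ with this property. Model $1$ will guess a long stretch of the data and must then emit a longer run of zeros. A correct guess is thus of little use unless the sample ends before that run does.

By ergodicity we can choose integers with $n_1\ge2$, $n_{j+1}\ge2n_j^2$ and
\begin{equation}\label{eq:runs}
\sum_j\PP[Y_0=\dots=Y_{n_j-1}=0]\le\rho/2 .
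\end{equation}
Define $\lambda$ by the following draw. Choose the index $j$ with probability $2^{-n_j}$. Then choose $u\in\mathsf W_{n_j}$ and $i\in\{0,\dots,4n_j-1\}$ uniformly and independently, and return $\sigma_1^i(u\,0^{3n_j})$. With the remaining probability, which is at least $1/2$, return $o$. Let $\X$ be the support of $\lambda$. We have $\lambda\circ\sigma_1^{-1}\le\lambda$ off $o$, so $c_0=2$ works.

Choose $\beta$ and then $\gamma$ in $(0,1/2]$ such that
\[
\beta^\rho<1/16,\qquad2\gamma^{\rho/2}<\beta/2 .
\]
Model $1$ is the word model given by $\sigma_1,\X,\lambda,\gamma$. Model $0$ has $Q^0(w,\cdot)=\lambda$ and $g^0(w,1)=\beta2^{-|w|}$. It satisfies $L^0\langle z\rangle(w,\cdot)=p^0_w(z)\lambda$, and $p^0_w(z)\le2^{-R}$ for $z\in\K$ and $w\notin\C_R$. With Lemma~\ref{lem:words}, this shows that the pair is regular and admissible.

Under model $0$, the observations after the first are i.i.d.\ Bernoulli with a parameter in $[\beta/2,\beta]$. So $\ell_0$ exists, does not depend on $\chi$, and satisfies
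\[
\ln(2\gamma^{\rho/2})<\ln(\beta/2)\le\ell_0\le\rho\ln\beta<-\ln16 .
\]

\emph{The upper limit.} In model $1$, reset at the first step, draw $(j,u,i)=(j,Y_1^{n_j},0)$, and emit $u$. For every $\chi$ this gives $p^1_\chi(Y_0^{n_j})\ge c'_\chi16^{-n_j}/n_j$ with $c'_\chi>0$. The upper limit is therefore at least $-\ln16$.

\emph{Tails of the initial distributions.} All the distributions in the theorem satisfy
\begin{equation}\label{eq:tail}
\chi(|w|>4n_J)=O(2^{-n_J^2})\qquad(J\to\infty).
\end{equation}
This is clear for finite support and for $\lambda$. The stationary law $\mu$ of $Q^1$ satisfies $\mu(|w|>m)\le\mu(|w|>m+1)+\lambda(|w|>m)$, that is, $\mu(|w|=m+1)\le\lambda(|w|>m)$. Summing over $m\ge4n_J$ gives $\mu(|w|>4n_J)\le\sum_{j>J}4n_j2^{-n_j}$, and \eqref{eq:tail} follows.

\emph{The lower limit.} Let $n=Jn_J$. Write $p^1_\chi(Y_0^{n-1})$ as a sum over paths, where a path records the initial word, the reset times and the draws. Paths whose initial word is longer than $4n_J$, or which draw an index $j>J$, contribute $O(n2^{-n_J^2})$. This is superexponentially small in $n$, and we discard them.

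Say that a one $Y_t=1$ is \emph{explained} by a path if the state $X_t$ begins with $1$. Define the \emph{charge} of the path as
\[
\sum_{\text{reset times }t<n}|X_t|\ +\sum_{t<n:\ Y_t=1\text{ unexplained}}(1+|X_t|).
\]
A reset from length $m$ has probability at most $\gamma^m$, and an unexplained one at length $m$ has probability at most $\gamma^{1+m}$. So the weight of a path is at most $\gamma^{\text{charge}}$ times the probabilities of its initial word and its draws. There are at most $2^n$ sets of reset times. The total weight is thus at most $2^n\gamma^{\Gamma}$, where $\Gamma$ is the least charge.

Call $t$ \emph{ordinary} if $Y_t=1$ and, for every $j$, the data contain a one in $[t+n_j,t+2n_j)$. By \eqref{eq:runs} and the ergodic theorem, a.s.\ there are at least $(\rho/2-o(1))n$ ordinary times in $[0,n-2n_J]$. Each unexplained one among them contributes $1$ to the charge. The initial word explains at most $4n_J$ of them.

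Suppose that a word drawn with index $j\le J$ explains one of these times $t$. Then $X_t=\sigma_1^k(u\,0^{3n_j})$ with $k<n_j$. Pick $t'\in[t+n_j,t+2n_j)$ with $Y_{t'}=1$, and note that $t'<n$. If the path resets during $[t,t')$, the first such reset is from a word longer than $n_j$. If it does not, then $X_{t'}=0^m$ with $m>n_j$, and the one at $t'$ is unexplained. In both cases, one of the length terms in the charge exceeds $n_j$ and belongs to this draw alone. The draw explains at most $n_j$ ones in all.

Hence $\Gamma\ge(\rho/2-o(1))n-4n_J=(\rho/2-o(1))n$. The lower limit is at most $\ln(2\gamma^{\rho/2})<\ell_0$.\qed

\section{Proof of Theorem~\ref{thm:pos}}\label{sec:proof}

\subsection{Decomposition over pairs of blocks}

Let $G(y)=1\vee\sup_\theta\sup_xg^\theta(x,y)$. Remove the null set $\{G=\infty\}$ from $\Y$ and replace $g^\theta$ by $g^\theta/G$. This preserves (H1)--(H3), $\mathcal M$, the filters and the MLE. It changes the log-likelihood by a Birkhoff sum of an integrable function that does not depend on $\theta$. We may therefore assume that all kernels $L^\theta_{s,t}$ have mass at most $1$. We often omit $\theta$.

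Put
\[
u_t=-\ln\inf_\theta\inf_{x\in\D}L^\theta_{t,t+r}(x,\D)\ge0,\qquad U_{s,t}=\sum_{s\le i<t}u_i,\qquad\bar u=\EE[u_0]<\infty .
\]
Keeping only paths that return to $\D$ every $r$ steps, we get for $x\in\D$ and $s\le t$
\begin{equation}\label{eq:D}
L_{s,t}(x,\X)\ge e^{-U_{s,t}},\qquad\text{and}\qquad L_{s,t}(x,\D)\ge e^{-U_{s,t}}\ \text{ if $r$ divides $t-s$}.
\end{equation}
The sums $U_{s,t}$ run over all times, so we shall not need the sequence of blocks to be ergodic. For $r\ge2$ it need not be.

By \eqref{eq:P}, we can fix $H$ such that the event
\[
\bigl\{Y_t^{t+r-1}\in\K,\ Y_{t+r}^{t+2r-1}\in\K,\ U_{t-r,t+3r}\le H\bigr\}
\]
has probability $q>0$. When it occurs we call $t$ \emph{good} and $[t,t+2r)$ a \emph{good window}. An interval with $N$ good times contains at least $N/2r-1$ disjoint good windows, as one sees by selecting a residue class modulo $2r$. Put $\kappa=q/3r$. Almost surely, for large $m$, each of $[0,m)$ and $[-m,0)$ contains at least $\kappa m$ disjoint good windows. The same holds for $[n-m,n)$ when $m=\lfloor\tau n\rfloor$, $\tau\in(0,1)$ is fixed and $n$ is large.

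\begin{lem}\label{lem:dec}
Let $0<\eta\le e^{-H}/4$. There is $a\in(0,1)$ such that, for every $\theta$ and every good $t$, we have $L_{t,t+2r}=M_t+R_t$, where $R_t$ is nonnegative of mass at most $2\eta$ and
\begin{equation}\label{eq:rank}
a\,\varphi_t\nu_t\le M_t\le a^{-1}\varphi_t\nu_t .
\end{equation}
Here $\varphi_t=M_t\one\le1$ and $\nu_t$ is a probability measure. Moreover, for all $s\le t$, $s'\ge t+2r$ and $x\in\D$,
\begin{equation}\label{eq:connect}
L_{s,t}\varphi_t(x)\ge\eta\,e^{-U_{s,t}},\qquad\nu_tL_{t+2r,s'}(\D)\ge a\eta\,e^{-U_{t+2r,s'}} .
\end{equation}
\end{lem}

\begin{proof}
Take $\C$ from (H1)(a) and $a\in(0,1)$ with $a\le\inf_\K\epsilon^-/\epsilon^+$. Set $M_t=\one_\C L_{t,t+r}\one_\C L_{t+r,t+2r}$, the indicators acting by multiplication. The remainder collects the paths that are outside $\C$ at time $t$ or at time $t+r$. Both blocks lie in $\K$, so its mass is at most $2\eta$. Definition~\ref{def:LD}, applied to the first block $z$, gives \eqref{eq:rank} with $\nu_t$ proportional to $\lambda^\theta_zL_{t+r,t+2r}$.

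Let $s_1\in(t-r,t]$ be congruent to $s$ modulo $r$. For $x\in\D$, \eqref{eq:D} gives $L_{s_1,t+2r}(x,\X)\ge e^{-H}\ge4\eta$. Removing $R_t$ leaves $L_{s_1,t}\varphi_t(x)\ge2\eta$. Applying \eqref{eq:D} on $[s,s_1)$ yields the first bound in \eqref{eq:connect}.

Now let $s_1\in(t-r,t]$ and $s_2\in[t+2r,t+3r)$ both be congruent to $s'$. For $x\in\D$ we have $L_{s_1,s_2}(x,\D)\ge4\eta$, so
\[
2\eta\le L_{s_1,t}M_tL_{t+2r,s_2}(x,\D)\le a^{-1}\nu_tL_{t+2r,s_2}(\D).
\]
Applying \eqref{eq:D} on $[s_2,s')$ yields the second bound.
\end{proof}

\begin{lem}\label{lem:irr}
For all $\theta$, $x\in\X$ and $z'\in\Y^r$, we have $L^\theta\langle z'\rangle(x,\D)>0$.
\end{lem}

\begin{proof}
Fix $\theta$ and $x$. Since $\K$ has positive probability, (H1)(b) provides $z\in\K$ with $\inf_{x'\in\D}L\langle z\rangle(x',\D)>0$. Also $p_x(z)>0$. So for small $\eta$, the set $\C$ of (H1)(a) contains $\D\cup\{x\}$. The upper bound of Definition~\ref{def:LD} at a point of $\D$ gives $\lambda^\theta_z(\D)>0$. The lower bound at $x$ then gives $L\langle z\rangle(x,\D)>0$. Thus $Q^r(x,\D)>0$, and the claim follows because $g>0$.
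\end{proof}

\subsection{Convergence of the likelihood and consistency}

Define
\[
S^\theta_{s,t}=\sup_{x\in\X}L^\theta_{s,t}(x,\X),\qquad I^\theta_{s,t}=\inf_{x\in\D}L^\theta_{s,t}(x,\D),\qquad\Delta_{s,t}=\sup_\theta\ln\bigl(S^\theta_{s,t}/I^\theta_{s,t}\bigr)\ge0 .
\]
Over adjacent intervals, $S$ is submultiplicative and $I$ is supermultiplicative. Since $S\le1$, enlarging an interval can only decrease $S$.

\begin{lem}\label{lem:gap}
Almost surely, $\Delta_{0,n}/n\to0$.
\end{lem}

\begin{proof}
Fix $\tau\in(0,1/2)$, and take $\eta\le e^{-H}/4$ with $\kappa\tau\ln(1/2\eta)>\bar u$. Let $m=\lfloor\tau n\rfloor$ and $k=\lceil\kappa m\rceil$. For large $n$, select $k$ disjoint good windows in $[0,m)$ and $k$ in $[n-m,n)$. Expand $L_{0,n}$ by writing $M+R$ on these windows.

The terms that use $R$ on all the left windows have total mass at most $(2\eta)^k$, and likewise on the right. Every other term uses $M_s$ on some left window and $M_t$ on some right window. Put $T_{s,t}=\nu_sL_{s+2r,t}\varphi_t$. By \eqref{eq:rank}, the terms containing a given pair $M_s,M_t$ have total mass at most $a^{-1}T_{s,t}$. Conversely, keeping only these terms and using \eqref{eq:rank} and \eqref{eq:connect},
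\[
I_{0,n}\ge a^3\eta^2e^{-U_{0,m}-U_{n-m,n}}\,T_{s,t}.
\]
Therefore, for all $\theta$,
\[
S_{0,n}\le2(2\eta)^k+k^2a^{-4}\eta^{-2}e^{U_{0,m}+U_{n-m,n}}\,I_{0,n}.
\]
By the choice of $\eta$ and \eqref{eq:D}, the first term is eventually at most $e^{-U_{0,n}}/2\le S_{0,n}/2$. The ergodic theorem now gives $\limsup_n\Delta_{0,n}/n\le2\tau\bar u$. Let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of (i) and (ii)]
Let $N>n_0$ be a multiple of $r$, and put $e_N=\EE[\Delta_{0,N}]/N$. By \eqref{eq:D}, $\Delta_{0,N}\le U_{0,N}$, and the variables $U_{0,N}/N$ are uniformly integrable. So Lemma~\ref{lem:gap} gives $e_N\to0$.

Fix $x_0\in\D$ and let $F_t(\theta)=\ln p^\theta_{x_0}(Y_t^{t+N-1})$. Then
\[
-U_{t,t+N}\le\ln I_{t,t+N}\le F_t\le\ln S_{t,t+N}\le0 .
\]
By (H3), $(F_t)$ is a stationary ergodic sequence in the separable Banach space $C(\Theta)$, with integrable norm. The averages of such a sequence converge a.s.\ in norm to its mean \cite{Rao}. Write $\ell_N=\EE[F_0]/N\in C(\Theta)$.

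For each residue class modulo $N$, tile $\mathbb Z$ by the intervals $[t,t+N)$ with $t$ in that class. Then $S_{0,n}$ is at most the product of $S$ over the tiles inside $[0,n)$. It is at least the product of $I$ over the tiles with $-N\le t<n$, whose union contains $[0,n)$. Taking logarithms and averaging over the $N$ classes,
\[
\frac1N\sum_{t=-N}^{n-1}(F_t-\Delta_{t,t+N})\le\ln S_{0,n}\le\frac1N\sum_{t=0}^{n-N}(F_t+\Delta_{t,t+N}).
\]
Thus $\limsup_n\sup_\theta|n^{-1}\ln S^\theta_{0,n}-\ell_N(\theta)|\le e_N$ a.s. In particular $\sup_\theta|\ell_N-\ell_{N'}|\le e_N+e_{N'}$, so $\ell_N$ converges uniformly to a continuous function $\ell$. Almost surely, $n^{-1}\ln S_{0,n}\to\ell$ uniformly. By Lemma~\ref{lem:gap} and stationarity, the same holds for $n^{-1}\ln I_{r,n}$.

For every $\chi$ and $\theta$,
\[
\chi L^\theta_{0,r}(\D)\,I^\theta_{r,n}\le p^\theta_\chi(Y_0^{n-1})\le S^\theta_{0,n}.
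\]
The first factor is positive by Lemma~\ref{lem:irr}. If $\chi\in\mathcal M$, it is a.s.\ bounded below uniformly in $\theta$. This proves (i).

For any $\chi$ and $\theta^\star\in\Theta^\star$, the uniform upper bound and the limit at $\theta^\star$ give
\[
\ell(\hat\theta_{\chi,n})\ge n^{-1}\ln p_\chi^{\hat\theta_{\chi,n}}(Y_0^{n-1})-o(1)\ge n^{-1}\ln p^{\theta^\star}_\chi(Y_0^{n-1})-o(1)=\max\ell-o(1).
\]
Since $\ell$ is continuous and $\Theta$ is compact, (ii) follows.
\end{proof}

\subsection{Forgetting of the initial distribution}

\begin{lem}\label{lem:forget}
Let $\eta$ and $a$ be as in Lemma~\ref{lem:dec}, and suppose that $[s,t)$ contains $k$ disjoint good windows. For nonzero measures $\chi,\chi'$ of mass at most $1$,
\[
\|\Phi_{\chi,s,t}-\Phi_{\chi',s,t}\|\le(1-a^4)^{k/2}+\frac{(16\eta)^{k/2}}{(\chi L_{s,t}\one)(\chi'L_{s,t}\one)} .
\]
\end{lem}

\begin{proof}
Fix a set $A$ and let $f(x,x')=\one_A(x)-\one_A(x')$. With $P=(\chi L_{s,t}\one)(\chi'L_{s,t}\one)$,
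\[
P\,\bigl(\Phi_{\chi,s,t}(A)-\Phi_{\chi',s,t}(A)\bigr)=(\chi\otimes\chi')(L_{s,t}\otimes L_{s,t})f .
\]
On each of the $k$ windows write $L\otimes L=\bar B+\bar M+\bar R$, where
\[
\bar B=a^2(\varphi\nu)\otimes(\varphi\nu),\qquad\bar M=M\otimes M-\bar B,\qquad\bar R=L\otimes L-M\otimes M .
\]
By Lemma~\ref{lem:dec}, $0\le\bar M\le(1-a^4)\,M\otimes M$, and $\bar R$ is nonnegative of mass at most $4\eta\le1$.

All these kernels commute with the exchange of coordinates. As $f$ is antisymmetric and $\nu\otimes\nu$ is symmetric, every term of the expansion that contains a factor $\bar B$ vanishes. Among the $2^k$ other terms, those with at least $k/2$ factors $\bar R$ contribute at most $2^k(4\eta)^{k/2}$ in absolute value. The rest have at least $k/2$ factors $\bar M$. Bounding each such factor by $(1-a^4)\,M\otimes M$ and summing, they contribute at most $(1-a^4)^{k/2}P$.
\end{proof}

\begin{proof}[Proof of (iii) and (iv)]
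Fix $\eta\le e^{-H}/4$ with $(\kappa/2)\ln(1/16\eta)>2\bar u$. By \eqref{eq:D}, for $t\ge s+r$,
\begin{equation}\label{eq:den}
\chi L_{s,t}\one\ge\chi L_{s,s+r}(\D)\,e^{-U_{s,t}} .
\end{equation}
Assertion (iii) follows from Lemma~\ref{lem:forget} on $[0,n)$ with $k=\lceil\kappa n\rceil$, together with \eqref{eq:den} and Lemma~\ref{lem:irr}.

If $\chi\in\mathcal M$, the stationary sequence $\ln\chi L_{-m,-m+r}(\D)$ is integrable, hence is $o(m)$ a.s. Apply Lemma~\ref{lem:forget} on $[-m,0)$, first to $\chi$ and $\chi L_{-m-1,-m}$, and then to $\chi$ and $\delta_{x_0}\in\mathcal M$. By \eqref{eq:den}, both bounds decay exponentially in $m$. So $\Phi_{\chi,-m,0}$ converges a.s.\ in total variation to a limit $\Phi_0$ that does not depend on $\chi$. The ratio in (iv) equals $\Phi_{\chi,-m,0}\,g(\cdot,Y_0)$, and thus converges to $\pi^\theta(Y_{-\infty}^0):=\Phi_0\,g(\cdot,Y_0)\in(0,1]$.

Let $\Phi_t$ be the corresponding limit at time $t$. Passing to the limit in the filter recursion gives $\Phi_tL_{t,t+1}=\pi^\theta(Y_{-\infty}^t)\,\Phi_{t+1}$, whence
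\[
\frac1n\sum_{t=0}^{n-1}\ln\pi^\theta(Y_{-\infty}^t)=\frac1n\ln p^\theta_{\Phi_0}(Y_0^{n-1}).
\]
The right side tends to $\ell(\theta)$, because (i) holds for all initial distributions on a single event of probability one. The summands on the left are nonpositive, so the left side tends to $\EE[\ln\pi^\theta(Y_{-\infty}^0)]\in[-\infty,0]$. This expectation is therefore finite and equals $\ell(\theta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGPR} Barnfield, N., Grondin, R., Pozzoli, G. and Raqu\'epas, R. (2023). On the Ziv--Merhav theorem beyond Markovianity II: leveraging the thermodynamic formalism. arXiv:2312.02098.

\bibitem{BP} Baum, L. E. and Petrie, T. (1966). Statistical inference for probabilistic functions of finite state Markov chains. \emph{Ann. Math. Statist.} \textbf{37} 1554--1563.

\bibitem{DFMP} Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. \emph{Stochastic Process. Appl.} \textbf{119} 1235--1256.

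\bibitem{DM} Douc, R. and Moulines, E. (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. \emph{Ann. Statist.} \textbf{40} 2697--2732.

\bibitem{DMO} Douc, R., Moulines, E. and Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.} \textbf{24} 1767--1802.

\bibitem{DMOvH} Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} \textbf{39} 474--513.

\bibitem{DRS} Douc, R., Roueff, F. and Sim, T. (2016). The maximizing set of the asymptotic normalized log-likelihood for partially observed Markov chains. \emph{Ann. Appl. Probab.} \textbf{26}. arXiv:1509.09048.

\bibitem{GW} Gerber, M. and Whiteley, N. (2017). Stability with respect to initial conditions in $V$-norm for nonlinear filters with ergodic observations. \emph{J. Appl. Probab.} \textbf{54}. arXiv:1512.04834.

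\bibitem{Kaijser} Kaijser, T. (1975). A limit theorem for partially observed Markov chains. \emph{Ann. Probab.} \textbf{3} 677--696.

\bibitem{KV} Kleptsyna, M. L. and Veretennikov, A. Yu. (2008). On discrete time ergodic filters with wrong initial data. \emph{Probab. Theory Related Fields} \textbf{141} 411--444.

\bibitem{Leh} Leh\'ericy, L. (2021). Nonasymptotic control of the MLE for misspecified nonparametric hidden Markov models. \emph{Electron. J. Stat.} \textbf{15}. arXiv:1807.03997.

\bibitem{Leroux} Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models. \emph{Stochastic Process. Appl.} \textbf{40} 127--143.

\bibitem{MF} Mevel, L. and Finesso, L. (2004). Asymptotical statistics of misspecified hidden Markov models. \emph{IEEE Trans. Automat. Control} \textbf{49} 1123--1132.

\bibitem{MT} Meyn, S. P. and Tweedie, R. L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer, London.

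\bibitem{Rao} Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} \textbf{33} 659--680.

\bibitem{Shields} Shields, P. C. (1993). Two divergence-rate counterexamples. \emph{J. Theoret. Probab.} \textbf{6} 521--545.

\bibitem{vH} van Handel, R. (2012). On the exchange of intersection and supremum of $\sigma$-fields in filtering theory. \emph{Israel J. Math.} \textbf{192}. arXiv:1009.0507.

\end{thebibliography}

\end{document}
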